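# Optimal Off-Policy Trajectory Simulation for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning, logged data stand in for an experiment that could not be run. We ask how large that experiment is. From $n$ logged trajectories with continuous actions, how many independent trajectories of a deterministic policy can be generated, up to a small total variation error in their joint law? We determine this number up to constants for every horizon $H$ and every number of states, with the behavior policy known or unknown. Under a second-order smoothness condition in the action, it is $n^{4/5}$ when there are at most $n^{1/5}$ states. With a known behavior policy, it falls to $n^{4/(H+4)}$ when there are $n$ or more states. These are the reciprocals of the error rates of the marginal and cumulative value estimators of Kallus and Uehara (2020). The curse of horizon in rate, which those authors remove from value estimation, is therefore unavoidable in simulation.

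## 1 Introduction

Off-policy evaluation (OPE) estimates the mean return of a new policy from logged data. An actual trial of the policy would deliver more. Its trajectories could be used to study tail risk, screen for rare failures, or run an analysis chosen later. Logs offer the same freedom if they can be converted into data with the law of the trial.

For a deterministic policy with continuous actions, almost surely no logged action is the prescribed one. Kallus and Uehara (2020) estimate the value of such a policy by smoothing it with a kernel. Their cumulative estimators have mean-squared error (MSE) of order $n^{-4/(H+4)}$, a deterioration they call the *curse of horizon in rate*. Their marginal estimators use the Markov property and reach $n^{-4/5}$, given accurate nuisance estimates. This suggests that $n$ logs are worth $n^{4/5}$ on-policy trajectories at every horizon. Can those trajectories actually be produced?

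We answer this question with matching bounds and no logarithmic gaps; see Table 1. The exponent $\gamma\in[2,4]$ measures how strongly second derivatives in the action are controlled. The assumptions of Kallus and Uehara give $\gamma=2$, and Gaussian transitions give $\gamma=4$. One sampler, which combines rejection with the stitching of logs, attains every entry. The converses hold for all randomized algorithms.

**Table 1.** Order of the number of on-policy trajectories obtainable from $n$ logs with $D$ states per step. In the balanced rows, each state has behavior probability at least $1/(4D)$.

| States | Behavior policy known | Behavior policy unknown |
|---|---|---|
| $D\le n^{1/(\gamma+1)}$ | $n^{\gamma/(\gamma+1)}$ | $n^{\gamma/(\gamma+1)}$ |
| $n^{1/(\gamma+1)}\le D\le n$ | $n^{\gamma/(H+\gamma)}(n/D)^{(H-1)/(H+\gamma)}$ | $n/D$ |
| $D\ge n$, or continuous | $n^{\gamma/(H+\gamma)}$ | $1$ |
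| Balanced, $D\le n^{\gamma/(\gamma+1)}$ | $n^{\gamma/(\gamma+1)}$ | $n^{\gamma/(\gamma+1)}$ |
| Balanced, $n^{\gamma/(\gamma+1)}\le D\le n$ | $n^{\gamma/(H+\gamma)}(n/D)^{\gamma(H-1)/(H+\gamma)}$ | $(n/D)^\gamma$ |

## 2 Preliminaries

**Problem set up.** We work with a time-varying Markov decision process (MDP) with states $s_t$, actions $a_t\in[0,1]$ and rewards $r_t\in[0,R_{\max}]$, for $t=1,\dots,H$. The *outcome* $y=(r_t,s_{t+1})$ of step $t$ has density $p_t(y\mid s,a)$ with respect to a measure not depending on $a$. Trajectories include the terminal state $s_{H+1}$.

We observe $n$ independent trajectories, called *logs*, of a Markov behavior policy with densities $\pi^b_t(a\mid s)$. The evaluation policy $\pi^e$ takes the action $\tau_t(s_t)$. The laws of $s_t$ under the two policies are $p^b_t$ and $p^e_t$, and $w_t=dp^e_t/dp^b_t$ is the marginal density ratio.

Fix $H\ge1$, $\gamma\in[2,4]$, $C_1>1$, $C_2\ge1$, $\kappa\in(0,1/2]$ and $G>0$. We consider all problems satisfying the following conditions.

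**(A1)** $\pi^b_t\ge 1/C_1$, $w_t\le C_2$, and $\tau_t\in[\kappa,1-\kappa]$.

**(A2)** $p_t(y\mid s,a)$ has a continuous second derivative $p_t^{(2)}$ in $a$, and for all $t,s,a$,
$$\int |p^{(2)}_t(y\mid s,a)|^{\gamma/2}\;p_t(y\mid s,\tau_t(s))^{1-\gamma/2}\,dy\le G .$$
Here $0^0=1$ and $0\cdot\infty=0$.

**(A3)** There are at most $D$ states at each step, and each $p^b_t(s)$ is either zero or at least $\underline p$, where $0\le\underline p\le 1/(4D)$. The case $D=\infty$, $\underline p=0$ allows arbitrary standard Borel state spaces.

Condition (A2) bounds a moment of the ratio $p^{(2)}/p$ that appears in the bias formula of Kallus and Uehara. For $\gamma=2$, it follows from their $L_1$ bounds on derivatives. For $\gamma=4$, it holds for Gaussian outcomes with fixed nonsingular covariance whose mean has two bounded derivatives.

The state space will matter only through the *scarcity*
$$\sigma=\frac{\min(D,n)}{n\,k_*^{\gamma-1}}\in(0,1],\qquad k_*=\max(1,n\underline p).$$
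For $D\le n$, it equals $D/n$ when $\underline p=0$, and has order $(D/n)^\gamma$ in the balanced case. For $D\ge n$, it equals $1$.

**Samplers and their yield.** A *sampler* is any randomized map from the logs to $m$ trajectories. It may use $\tau$, the state spaces and the constants above. Define
$$\delta(n,m)=\inf_{\text{samplers}}\ \sup_{\text{problems}}\ \mathrm{TV}\big(\text{law of the output},\ p_{\pi^e}^{\otimes m}\big),$$
where $p_{\pi^e}$ is the law of an on-policy trajectory. This is a deficiency in the sense of Le Cam (1964). If a sampler has error $\delta$, every test or confidence interval designed for $m$ on-policy trajectories keeps its error probabilities on the output, up to $\delta$.

Fix $\varepsilon\in(0,1)$. The *yield* is the largest $m\ge0$ with $\delta(n,m)\le\varepsilon$. We write $\delta^{\rm kn},m^{\rm kn}$ when the sampler is given $\pi^b$, and $\delta^{\rm un},m^{\rm un}$ when it is not. The symbols $\lesssim,\asymp,C$ hide dependence on $\varepsilon$ and the fixed constants, including $H$, but never on $n,m,D,\underline p$.

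We write $d^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. It is convex, subadditive over products, and nonincreasing under randomized maps. Also $\mathrm{TV}\le d$.

**Background on offline evaluation and replay.** Kernel smoothing for OPE with continuous actions was developed by Kallus and Zhou (2018) and Kallus and Uehara (2020). Replay of logs by rejection sampling appears in Li et al. (2011) and Dudík et al. (2012). The closest samplers to ours are the queue-based, per-state and per-episode schemes of Mandel et al. (2016). These need the prescribed actions to occur in the logs.

Fonteneau et al. (2010) stitch nearby transitions into artificial trajectories of a deterministic policy. They assume Lipschitz continuity in both state and action, and bound the bias and variance of the average return. We borrow rejection and stitching from these works. None of them determines the optimal number of trajectories.

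Block and Polyanskiy (2023) and Block and Shetty (2026) characterize the cost of selecting one approximate sample when the density ratio can be evaluated. In our problem that ratio does not exist. Axelrod et al. (2020, 2022) study the deficiency between samples of different sizes from a single law. As they do, we prove converses through a verifier who knows the true law but not the input data.

## 3 Bandit Setting, $H=1$

The basic operation takes $k\ge1$ independent logged transitions from one state $s$ at step $t$, and either returns one outcome or rejects. Put $\rho_0=\kappa/C_1$ and $\tau=\tau_t(s)$. We define a rule $\mathrm{Select}(\rho)$ for each $\rho\in(0,\rho_0]\cup\{1\}$.

**Kernel rule ($\rho\le\rho_0$).** Let $\beta=1-(1-\rho)^{1/k}$ and $h=C_1\beta/2$. Flag each transition independently with probability
$$\frac{\mathbf 1\{|A-\tau|\le h\}}{C_1\pi^b_t(A\mid s)},$$
where $A$ is its action. Return the first flagged outcome, and reject if there is none.

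**Bracketing rule ($\rho=1$).** Find the nearest actions $\tau-U_-$ and $\tau+U_+$ on the two sides of $\tau$. Return the outcome of the right one with probability $U_-/(U_-+U_+)$, and otherwise that of the left one. If one side is empty, return the first outcome. This randomized linear interpolation does not use $\pi^b$.

**Lemma 1.** *$\mathrm{Select}(\rho)$ returns an outcome with probability exactly $\rho$. Given that it does, the law $\bar p$ of the outcome satisfies*
$$d^2\big(\bar p,\ p_t(\cdot\mid s,\tau)\big)\lesssim(\rho/k)^\gamma .$$

**Theorem 1.** *For $H=1$,*
$$1+m^{\rm kn}\asymp n^{\gamma/(\gamma+1)},\qquad 1+m^{\rm un}\asymp\min\{n^{\gamma/(\gamma+1)},\ 1/\sigma\}.$$

**Remark 1.** For $\gamma=2$, the yield is at most of order $n^{2/3}$, although the value can be estimated with MSE of order $n^{-4/5}$. The obstruction is an event of probability about $1/m$. Such an event has little effect on the mean, but $m$ trajectories reveal it. The hard instance has one state and a binary reward whose mean is quadratic in the action.

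## 4 Offline RL with Deterministic Policies

For $H>1$, a sampler can switch from one log to another when both visit the same state. This gives it more actions to choose from at common states, but not at rare ones. Rejecting more often at rare states would distort the law of the surviving paths. We therefore keep the survival probability the same at all states, and spend additional candidates on accuracy.

### 4.1 A Stitching Sampler

Split the logs into folds $0,\dots,H$ of size $n'=\lfloor n/(H+1)\rfloor$. Choose an integer $1\le n_1\le n'$ and $\rho_1,\dots,\rho_H\in(0,\rho_0]\cup\{1\}$. Create $n_1$ *particles*. Each holds a different log from fold $0$ and starts at that log's initial state. Then, for $t=1,\dots,H$:

1. Let $X_t(s)$ be the number of living particles at $s$. Let $F_t(s)$ be the number of logs in fold $t$ that are at $s$ at step $t$.
2. Give each particle at $s$ its currently held log and $\lfloor F_t(s)/X_t(s)\rfloor$ of these new logs, allotted disjointly in index order.
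3. Each particle applies $\mathrm{Select}(\rho_t)$ to the step-$t$ transitions of its logs. On rejection, it dies. Otherwise it records the action $\tau_t(s)$ and the returned outcome, and it now holds the selected log.

Output the first $m$ survivors, or anything if fewer than $m$ survive. Let $n_{t+1}=\rho_tn_t$ be the expected number of particles alive after step $t$.

**Theorem 2.** *The total variation error of this sampler is at most*
$$\mathbb P\{\mathrm{Bin}(n_1,\rho_1\cdots\rho_H)<m\}+C\Big[n_{H+1}\sum_{t=1}^H\rho_t^\gamma\{\sigma+(n_t/n)^\gamma\}\Big]^{1/2}.$$

### 4.2 Known Behavior Policy

**Theorem 3.** *For every $H$,*
$$1+m^{\rm kn}\asymp\min\Big\{n^{\frac{\gamma}{\gamma+1}},\ \ n^{\frac{\gamma}{H+\gamma}}\,\sigma^{-\frac{H-1}{H+\gamma}}\Big\},$$
*and the stitching sampler attains this order.*

**Remark 2 (Source of the exponent).** The following informal count, for $\underline p=0$, explains the second term. States logged about once can carry total probability $\sigma$, so about $m\sigma$ output trajectories pass through them. At these states, the action can be off by $(m\sigma)^{-1/\gamma}$. At the step that enters them, (A2) allows the conditional law of the next state to vary faster, and the tolerance is only $m^{-1/\gamma}$. Stitching gains only a constant factor at such states. The usable fraction of logs is thus $m^{-1/\gamma}(m\sigma)^{-(H-1)/\gamma}$, and it must be at least $m/n$.

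When states never repeat, the sampler with kernel rules accepts whole logs. The acceptance probability is proportional to the cumulative ratio $\lambda^{\mathcal K}_H$ of Kallus and Uehara, with a boxcar kernel. Theorem 3 shows that the Markov property cannot improve the resulting rate. Neither can extra smoothness, nor exact knowledge of their nuisances $\pi^b$, $w_t$ and $q_t$.

**Corollary 1 (Curse of horizon in rate).** *Let $H\ge2$, $D\ge n\to\infty$ and $m/n^{\gamma/(H+\gamma)}\to\infty$. The worst-case error of every sampler tends to $1$, even over problems in which $\tau\equiv1/2$, $\pi^b\equiv1$, $w_t\equiv1$, $q_t\equiv0$, and all transition probabilities are quadratic polynomials in the action.*

**Remark 3 (Simulation versus estimation).** In that subclass, the on-policy mean of any bounded function $f$ of the state path can be estimated with MSE $O(1/n)$. Indeed, $\ell(u)=9/4-15u^2$ has moments $1,0,0$ of orders $0,1,2$ on $[-1/2,1/2]$. The sample mean of $f\prod_t\ell(A_t-1/2)$ is therefore unbiased, and its summands are bounded. Estimation can cancel bias with negative weights, and Corollary 1 shows that simulation has no substitute for them.

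### 4.3 Unknown Behavior Policy

**Theorem 4.** *For every $H$,*
$$1+m^{\rm un}\asymp\min\{n^{\gamma/(\gamma+1)},\ 1/\sigma\},$$
*and the stitching sampler with $\rho_1=\dots=\rho_H=1$ attains this order.*

**Remark 4 (Value of knowing $\pi^b$).** For $H\ge2$, the threshold for the horizon-free yield is $\sigma\lesssim n^{-\gamma/(\gamma+1)}$, whether or not $\pi^b$ is known. Beyond this threshold, knowing $\pi^b$ multiplies the yield by order $(n^\gamma\sigma^{\gamma+1})^{1/(H+\gamma)}$. The exponent of this gain vanishes as the horizon grows.

## 5 Conclusion and Future Work

We determined how many trajectories of a deterministic policy can be extracted from off-policy logs. For $\gamma=4$, the two rates of Kallus and Uehara are the endpoints of the answer, and the scarcity of repeated states determines the position between them.

The constants may grow exponentially with $H$, and we have not optimized them. Uniform bounds on higher derivatives of the transitions cannot change the endpoints of Theorem 3, but they may change its intermediate regime. Likewise, Theorem 4 assumes no smoothness of the unknown behavior policy. Smoothness in the state, which would allow stitching between nearby states, is another natural extension.

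## References

- Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
- Dudík, M., Erhan, D., Langford, J., and Li, L. (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*.
- Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- Kallus, N. and Uehara, M. (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900.
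- Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35.
- Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Write $p_a=p_t(\cdot\mid s,a)$. Let $\xi$ be a law on $[0,1]$ with mean $\tau$ and variance $v$, and let $p_\xi=\int p_a\,d\xi(a)$. Pointwise,
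$$(\sqrt{p_\xi}-\sqrt{p_\tau})^2\le\min\Big\{|p_\xi-p_\tau|,\frac{|p_\xi-p_\tau|^2}{p_\tau}\Big\}\le|p_\xi-p_\tau|^{\gamma/2}p_\tau^{1-\gamma/2}.$$
Taylor's formula gives
$$p_\xi-p_\tau=\int\!\!\int_0^1(1-z)(a-\tau)^2\,p^{(2)}_{\tau+z(a-\tau)}\,dz\,d\xi(a).$$
Minkowski's inequality and (A2) then give
$$d^2(p_\xi,p_\tau)\le G(v/2)^{\gamma/2}.\tag{1}$$

**Kernel rule.** Since $\rho\le1/2$, we have $\beta\le\min(\rho,2\rho/k)$. In particular, $h\le\kappa$. Each transition is flagged with probability $2h/C_1=\beta$, so the rule returns an outcome with probability $\rho$. A flagged action is uniform on $[\tau-h,\tau+h]$, and (1) applies with $v\le h^2$.

**Bracketing rule.** Set $U_\pm=1$ if the corresponding side is empty, and condition on the actions. If both sides are occupied, the selected action has mean $\tau$ and variance $U_-U_+$. By (1) and $d^2\le2$, the conditional squared distance is always $\lesssim U_-^\gamma+U_+^\gamma$. For $x\in[0,1]$,
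$$\mathbb P(U_\pm>x)\le e^{-k\min(x,\kappa)/C_1}\le e^{-k\kappa x/C_1}.$$
Hence $\mathbb EU_\pm^\gamma\lesssim k^{-\gamma}$, and convexity of $d^2$ finishes the proof. ∎

### A.2 Proof of Theorem 2

**Law of the particles.** Before step $t$, the sampler has read no log beyond its state at step $t$, and it has not used fold $t$. By the Markov property, the step-$t$ transitions of different logs are conditionally independent, with laws determined by their current states.

Given the particles' pasts and $F_t$, the living particles therefore move independently. Particle $i$ survives with probability $\rho_t$, and then draws its outcome from the law $\bar p_{i,t}$ of Lemma 1. We may thus construct the process by drawing all survival indicators in advance as independent Bernoulli variables.

Let $p_{i,t}$ be the exact outcome law at the particle's state $s$, and put $d^2_{i,t}=d^2(\bar p_{i,t},p_{i,t})$. The particle has $1+\lfloor F/X\rfloor\ge\max\{1,(F+1)/X\}$ candidates, so
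$$d^2_{i,t}\lesssim\rho_t^\gamma\min\Big\{1,\frac{X_t(s)}{F_t(s)+1}\Big\}^\gamma.\tag{2}$$
Define $e_t=n_t^{-1}\mathbb E\sum_i d^2_{i,t}$, where the sum is over the particles alive at the start of step $t$.

**Replacing approximate steps by exact ones.** Consider the process that follows the sampler through step $t$ and uses exact outcome laws afterwards. Let $Q_t$ be its joint law of the survival indicators and the paths of the final survivors. The sampler's law is $Q_H$. Under $Q_0$, given the indicators, the surviving paths are independent with law $p_{\pi^e}$.

The processes defining $Q_{t-1}$ and $Q_t$ differ only at step $t$. After that step, the survivors evolve independently of all other particles. Data processing and subadditivity give
$$d^2(Q_{t-1},Q_t)\le\mathbb E\sum_{i\text{ final survivor}}d^2_{i,t}=\rho_t\cdots\rho_H\,n_te_t=n_{H+1}e_t.$$
The first equality holds because the indicators from step $t$ onward are independent of the configuration at its start. By the triangle inequality, it suffices to show
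$$\sum_te_t\lesssim\sum_t\rho_t^\gamma\{\sigma+(n_t/n)^\gamma\}.\tag{3}$$
If $D\ge n$, then $\sigma=1$ and (3) follows from (2). Assume from now on that $D<n$.

**Controlling crowding.** Earlier errors could send too many particles to a poorly covered state. To control this, when particle $i$ draws $y$ at step $t$, label it permanently as *stray* with probability $\{1-2p_{i,t}(y)/\bar p_{i,t}(y)\}_+$. Since $\bar p\le2p+2(\sqrt{\bar p}-\sqrt p)^2$, a surviving particle receives the label with probability at most $2d^2_{i,t}$.

Write $X_t=Y_t+W_t$, where $W_t$ counts stray particles. Then
$$\mathbb E\sum_sW_t(s)\le2n_t\sum_{j<t}e_j.\tag{4}$$
Considering the cases $Y\le W$ and $Y>W$ separately gives
$$X\min\Big\{1,\frac X{F+1}\Big\}^\gamma\le2W+\frac{(2Y)^{\gamma+1}}{(F+1)^\gamma}.\tag{5}$$

At step $j$, a particle survives without becoming stray according to the subprobability kernel $\rho_j\min(\bar p_{i,j},2p_{i,j})\le2\rho_jp_{i,j}$. Different particles do so conditionally independently. Iterating this bound, any $r$ specified particles are all alive, not stray, and at $s$ at step $t$ with probability at most $\{2^{t-1}\rho_1\cdots\rho_{t-1}p^e_t(s)\}^r$.

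The factorial moments of $Y_t(s)$ are therefore bounded by those of a Poisson variable with mean $\mu_s=2^{t-1}n_tp_t^e(s)$. In particular, $\mathbb EY_t(s)^5\lesssim\mu_s+\mu_s^5$. Using $Y^{\gamma+1}\le Y^5$ when $\mu_s\le1$, and Jensen's inequality otherwise,
$$\mathbb EY_t(s)^{\gamma+1}\lesssim\mu_s+\mu_s^{\gamma+1}.$$

States with $p^b_t(s)=0$ have $\mu_s=0$ and contribute nothing to this moment. For the others, $F_t(s)$ is binomial with mean $\nu_s=n'p^b_t(s)$, independently of $Y_t(s)$. The binomial formula gives $\mathbb E\prod_{j=1}^4(F_t(s)+j)^{-1}\le\nu_s^{-4}$. By Jensen's inequality,
$$\mathbb E(F_t(s)+1)^{-\gamma}\lesssim\min(1,\nu_s^{-\gamma}).$$

By (A1), $\mu_s/\nu_s\lesssim n_t/n$. By (A3), $\min(\nu_s,\nu_s^{1-\gamma})\lesssim k_*^{1-\gamma}$. Consequently,
$$\sum_s\mathbb E\frac{Y_t(s)^{\gamma+1}}{(F_t(s)+1)^\gamma}\lesssim\frac{n_t}nDk_*^{1-\gamma}+\Big(\frac{n_t}n\Big)^\gamma\sum_s\mu_s\lesssim n_t\{\sigma+(n_t/n)^\gamma\}.$$
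Combining this with (2), (4) and (5),
$$e_t\lesssim\rho_t^\gamma\Big\{\sigma+(n_t/n)^\gamma+\sum_{j<t}e_j\Big\}.$$
Induction on $t$ proves (3). ∎

### A.3 Proof of Theorems 1, 3 and 4

Theorem 1 is the case $H=1$ of the other two. For $m\ge1$, put $\alpha=m/n$ and
$$\Delta_0=m\alpha^\gamma,\qquad\Delta^{\rm un}=m\sigma,\qquad\Delta^{\rm kn}=\Delta_0^{1/H}(m\sigma)^{1-1/H}.$$
Let $\Delta$ denote $\Delta^{\rm kn}$ or $\Delta^{\rm un}$, according to the setting. We prove that, along every sequence of $(n,m,D,\underline p)$,
$$\Delta_0+\Delta\to0\ \Longrightarrow\ \delta\to0,\qquad\qquad\Delta_0+\Delta\to\infty\ \Longrightarrow\ \delta\to1.\tag{6}$$

This suffices for the following reason. Let $m_*\ge1$ be the claimed order of the yield. Each of $\Delta_0$ and $\Delta$ is a positive power of the ratio of $m$ to one term of the minimum defining $m_*$. If $(1+\text{yield})/m_*$ tended to $0$ along a sequence, taking $m=1+\text{yield}$ would contradict the first implication. If it tended to $\infty$, taking an achievable $m$ with $m/m_*\to\infty$ would contradict the second.

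#### A.3.1 Achievability

Suppose $\Delta_0+\Delta\to0$. Then $\alpha\to0$, so eventually $m\le n'$.

**Unknown behavior policy.** Take $n_1=m$ and all $\rho_t=1$. Theorem 2 bounds the error by $C(\Delta_0+m\sigma)^{1/2}$, which tends to zero.

**Known behavior policy.** Let $K\to\infty$ slowly enough that $K^{1+\gamma}\Delta^{\rm kn}\to0$, and set
$$\rho=\Big(\frac{Km}{n'\sigma^{1/\gamma}}\Big)^{1/H}.$$
Then $Km\sigma\rho^\gamma\lesssim K^{1+\gamma/H}\Delta^{\rm kn}\to0$. Along indices with $\rho>\rho_0$, this forces $m\sigma\to0$, so the preceding sampler works.

Along the other indices, take $n_1=n'$, $\rho_1=\sigma^{1/\gamma}\rho$, and $\rho_t=\rho$ for $t\ge2$. Then $n_{H+1}=Km$, so the binomial term in Theorem 2 tends to zero. Since $n_t/n\le\rho_1$ for $t\ge2$, every summand in the other term is at most $2\sigma\rho^\gamma$. That term therefore tends to zero as well.

#### A.3.2 Converse when $\Delta_0\to\infty$

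By passing to subsequences, we may assume in the second implication of (6) that $\Delta_0$ either diverges or is bounded. In all hard instances, $\tau\equiv1/2$. We write $u=a-1/2$ and $c=\min(1/6,G/32)$.

If $\Delta_0\to\infty$, let $h\le1$ be the geometric mean of $m^{-1/\gamma}$ and $n^{-1/(\gamma+1)}$. Then $mh^\gamma\to\infty$ and $nh^{\gamma+1}\to0$.

Use one state and a uniform behavior policy. All rewards are zero except $r_1$, which equals $R_{\max}$ with probability
$$b_\theta(u)=ch^{\gamma-2}(\theta h^2+u^2)\le1/2,\qquad\theta\in[1,2].$$
The integral in (A2) is at most $2|b_\theta''|^{\gamma/2}b_\theta(0)^{1-\gamma/2}\le8c$.

The $\chi^2$ divergence of one log under $\theta$ from one log under $\theta=1$ is at most
$$\int_{\mathbb R}\frac{2(ch^\gamma)^2}{ch^{\gamma-2}(h^2+u^2)}\,du=2\pi ch^{\gamma+1}.$$
Hence the laws of all $n$ logs, and so of any sampler's output, differ by $o(1)$ in total variation as $\theta$ varies.

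In contrast, the number of positive rewards among $m$ on-policy trajectories, divided by $cmh^\gamma$, converges in probability to $\theta$. Any $J$ distinct values of $\theta$ thus have disjoint events, each with on-policy probability tending to one. Under $\theta=1$, the sampler gives one of these events probability at most $1/J$. Therefore $\liminf\delta\ge1-1/J$ for every $J$.

#### A.3.3 Hard instances when $\Delta_0$ is bounded

Suppose now that $\Delta_0$ is bounded and $\Delta\to\infty$. In both settings, $m\sigma\to\infty$ and $\alpha^\gamma/\sigma=\Delta_0/(m\sigma)\to0$. Hence $\min(D,n)\ge n\sigma\to\infty$.

Let $L$ be the largest multiple of $3$ strictly below $\min(D,n)$, and put
$$\eta=L\max\{2\underline p,\,1/(2n)\}\le1/2,\qquad M=m\eta.$$
Then $n\eta/L\asymp k_*$ and $\eta\asymp\sigma k_*^\gamma$. It follows that
$$M/k_*^2\to\infty,\qquad M/L\asymp\alpha k_*\lesssim\alpha\sigma^{-1/\gamma}\to0.\tag{7}$$
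Define
$$z=\begin{cases}(\alpha\sigma^{-1/\gamma})^{1/H}(\Delta^{\rm kn})^{-1/(2\gamma)}&\text{if $\pi^b$ is known},\\ (m\sigma)^{-1/(2\gamma)}&\text{if $\pi^b$ is unknown},\end{cases}\qquad h=\frac z{k_*},\qquad x=ch^\gamma.$$
In both cases, $z\to0$ and $Mx\asymp m\sigma z^\gamma=\Delta^{1/2}\to\infty$.

**States and hidden labels.** Rewards are zero. Each step has an absorbing sink and $L$ ordinary states $(j,i)$, where $j\in\{1,\dots,L/3\}$ is the *block* and $i\in\mathbb Z_3$. A move from $(j,i)$ to $(j',i')$ at step $t$ has *cell* $(t,j,j')$ and *offset* $i'-i$.

Independently in each cell, a uniformly random hidden bijection labels the three offsets *plain*, *marked* and *forbidden*. A move inherits the label of its offset.

A *standard step* from an ordinary state draws $j'$ uniformly. It then takes the marked offset with probability
$$b_t(u)=x\{1+\varphi_t(u/h_t)\},$$
and the plain offset otherwise. Unless stated below, all steps from ordinary states are standard, $h_t=h$, $\varphi_t(v)=v^2$, and the behavior policy is uniform.

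**Model I (known behavior policy).** The initial state is uniform over the ordinary states. Step $1$ goes to the sink with probability $1-\eta$, regardless of the action. Otherwise it is standard, with
$$h_1=\eta^{1/\gamma}h,\qquad\varphi_1(v)=\frac{2v^2}{1+v^2}.$$
When $D\ge n$, eventually $\eta\ge1/4$ and $h_1\ge h/2$. In that case we keep $\varphi_1(v)=v^2$.

**Model II (unknown behavior policy).** Each initial block has an independent hidden fair bit $\zeta_j$. The joint density of $(s_1,a_1)$ is proportional to
$$g(s,a)=\begin{cases}(\eta/L)\{1+\zeta_j\mathbf 1(|u|\le h)\}&\text{if $s$ is in block }j,\\ 1-\eta&\text{if $s$ is the sink}.\end{cases}$$
The total mass $|g|$ lies in $[1,1+2h\eta]$. Also $\pi^b_1\ge1/(1+2h)$, which is eventually at least $1/C_1$. Hiding propensities across many strata is an idea of Robins and Ritov (1997).

In Model II we give the sampler a $\mathrm{Poisson}(2n|g|)$ number of logs, a standard device (see Wu and Yang, 2016). At least $n$ logs are available with probability tending to one, so any sampler for $n$ logs can be run at an extra error of $o(1)$. The initial state–action pairs now form a Poisson process with intensity $2ng$.

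**Checking the assumptions.** In all cases, $x\le b_t\le3c\le1/2$ and $b_t(0)=x$. Moreover, $b_t(u)\ge2x$ for $|u|>h_t$.

Since $|\varphi_t''|\le4$, the integral in (A2) for a standard step is at most
$$2(4x/h_t^2)^{\gamma/2}x^{1-\gamma/2}\le32x/h_t^\gamma.$$
At step $1$ of Model I, this is multiplied by $\eta$. The integral is therefore always at most $32c\le G$.

Under either policy, the state at each $t\ge2$ is uniform over the ordinary states, given that it is not the sink. The probability of the sink does not depend on the policy. Hence $w_t\equiv1$. Each ordinary state has probability at least $\eta/(2L)\ge\underline p$, and the sink has probability zero or at least $1/4$. So (A3) holds.

#### A.3.4 A verifier that forces copying

Call a trajectory *active* if it never visits the sink. Under either policy, a trajectory is active with probability $\eta(1+o(1))$. Given that it is active, it uses any specified cell with probability $O(L^{-2})$.

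For a list of $m$ trajectories, let $M'$ be the number of active ones. Let $\mathcal E$ be the event that the following hold:

1. $M/2\le M'\le2M$, and the $HM'$ moves of the active trajectories lie in distinct cells.
2. None of these moves is forbidden.
3. At most $HM'x+Mx/16$ of them are marked.

True on-policy data satisfy $\mathcal E$ with probability tending to one. Indeed, $M\to\infty$, and the expected number of pairs of moves sharing a cell is $O(M^2/L^2)=o(1)$ by (7). Given $M'$, the marked count is $\mathrm{Bin}(HM',x)$, and Chebyshev's inequality applies because $Mx\to\infty$.

Call a move *copied* if exactly one log uses its cell, and that log uses the same offset. Call it *close* if, in addition, that log's action satisfies $|u|\le h_t$. An active trajectory is *close* if all its moves are close. Let $V$ be the number of close trajectories in the sampler's output. All probabilities below include the draw of the hidden variables.

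**Lemma 2.** *In either model, for every sequence of samplers, $\mathbb P(\mathcal E,\ V<M/4)\to0$.*

*Proof.* The likelihood of the logs factors over cells and, in Model II, over the bits $\zeta_j$. The hidden variables are therefore independent given the logs. Conditioning also on the output does not change their law.

The expected number of cells used by two or more logs is $O((n\eta/L)^2)=O(k_*^2)$. This is $o(M)$ by (7), so we may assume there are at most $M/32$ such cells. Condition on such logs, and on an output satisfying condition 1 and $V<M/4$. The labels of the $HM'$ moves are then independent.

A move in an unused cell is forbidden with probability $1/3$. A move in a cell used once, with a different offset, is forbidden with probability $1/2$. If more than $M/32$ moves are of these two kinds, condition 2 has probability at most $(2/3)^{M/32}$.

Otherwise, at most $M/16$ moves are not copied. At least $M/2-M/4-M/16=3M/16$ active trajectories then contain a move that is copied but not close.

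By Bayes' rule, a copied move is marked with probability $b_t(u)$, where $u$ comes from the corresponding log. This probability is at least $x$, and at least $2x$ if the move is not close. The marked count therefore stochastically dominates a sum of independent Bernoulli variables with parameters in $\{0,x,2x\}$. This sum has variance at most $4HMx$ and mean at least
$$(HM'-M/16+3M/16)\,x=HM'x+Mx/8.$$
By Chebyshev's inequality, condition 3 has probability $O(1/(Mx))=o(1)$. ∎

#### A.3.5 Completing the converses

**Model I: there are too few close trajectories.** A close trajectory determines a sequence $(l_1,\dots,l_H)$ of active logs, not necessarily distinct, with two properties. Log $l_t$ has $|u|\le h_t$ at step $t$. Logs $l_t$ and $l_{t+1}$ are in the same block at step $t+1$. Under condition 1, different close trajectories determine different sequences.

Given the number $N$ of active logs, all their blocks and actions are independent and uniform. The expected number of such sequences is therefore at most
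$$N(1+3N/L)^{H-1}\prod_{t=1}^H(2h_t).$$
With probability tending to one, $N\le2n\eta$. On that event, this bound is
$$\lesssim n\eta\,h_1(k_*h)^{H-1}\asymp n\eta\,\sigma^{1/\gamma}z^H=M(\Delta^{\rm kn})^{-H/(2\gamma)}=o(M).$$
Markov's inequality gives $\mathbb P(\mathcal E,\ V\ge M/4)\to0$. Together with Lemma 2, the output satisfies $\mathcal E$ with probability tending to zero, while true on-policy data satisfy it with probability tending to one. Averaging over the hidden labels gives $\delta^{\rm kn}\to1$.

**Model II: close trajectories are unrepresentative.** Let $m_j$ count the active trajectories in the list that start in block $j$, and define
$$\mathcal E'=\Big\{\sum_jm_j^2\le3M,\quad\sum_jm_j(\zeta_j-1/2)\le M/48\Big\}.$$

For on-policy data, $\mathbb E\sum_jm_j(m_j-1)\lesssim M^2/L=o(M)$. Given the bits, the chance that an active trajectory starts in a block with $\zeta_j=1$ is within $O(h)$ of the fraction of such blocks. That fraction tends to $1/2$ in probability. By the law of large numbers, $\mathcal E'$ has on-policy probability tending to one.

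For a sampler, let $T_j$ be the number of logs that start in block $j$ with $|u|\le h$. The posterior odds of $\zeta_j=1$ are
$$2^{T_j}\exp(-12n\eta h/L)=2^{T_j}e^{-O(z)}.$$
Thus every bit has posterior mean at least $1/2-o(1)$. If a close trajectory starts in block $j$, then $T_j\ge1$, and the posterior mean is at least $2/3-o(1)$.

Condition on the logs and on an output with $V\ge M/4$ and $\sum_jm_j^2\le3M$. Then $\sum_jm_j(\zeta_j-1/2)$ has mean at least $M/24-o(M)$ and variance at most $3M/4$. Chebyshev's inequality gives $\mathbb P(\mathcal E',\ V\ge M/4)\to0$.

Together with Lemma 2, the output satisfies $\mathcal E\cap\mathcal E'$ with probability tending to zero. Hence $\delta^{\rm un}\to1$. This proves (6), and with it the three theorems. ∎

### A.4 Proof of Corollary 1

A sampler can discard outputs, so we may replace $m$ by $\min\{m,\lfloor n^{\gamma/(\gamma+1)}\rfloor\}$. Then $\Delta_0\le1$. Since $H\ge2$ and $\sigma=1$, we still have $\Delta^{\rm kn}\to\infty$, so the converse for Model I applies. For $D\ge n$, that model has $\tau\equiv1/2$, a uniform behavior policy, zero rewards, $w_t\equiv1$, and transition probabilities quadratic in the action. ∎
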